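# A short proof of the uniform CLT for positive recurrent Markov chains with a countable state space

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsai characterized the uniform CLT over a class $\{f:|f|\le F\}$ on a countable state space, for regenerative processes with square integrable cycle lengths and for irreducible positive recurrent Markov chains. We give a short, self-contained proof of both theorems, in both directions. It rests on Wald's identity and the truncation of a series, and uses neither empirical process theory nor limit theorems in Banach spaces. It also shows that one of Tsai's conditions is redundant.

## 1 Introduction

Let $X_1,X_2,\dots$ take values in $S=\{1,2,\dots\}$ and have steady state distribution $\pi$. Fix $F:S\to[0,\infty)$ and let $\mathcal F=\{f:|f|\le F\}$. For $f\in L^1(\pi)$ put
$$S_n(f)=\sum_{j=1}^n\big(f(X_j)-\pi(f)\big).$$
The *uniform CLT over $\mathcal F$* is the statement that $\pi(F)<\infty$, so that $S_n$ is defined on $\mathcal F$, and that $n^{-1/2}S_n$ converges in law in $\ell^\infty(\mathcal F)$ to a Gaussian process.

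For i.i.d. observations and the class of all indicators, the Borisov–Durst theorem [4] gives the criterion $\sum_k\pi(k)^{1/2}<\infty$. Levental [9] treated the same class for irreducible Markov chains with square integrable return times. His criterion is $\sum_k\pi(k)m_{1,k}^{1/2}<\infty$, where $m_{1,k}$ is the mean passage time from $1$ to $k$. Tsai [11, Theorems 2.2 and 2.7] extended this to arbitrary envelopes $F$ and to regenerative processes. His results are Theorems 2.2 and 2.6 below.

Our proof sums over the cycles *begun* by time $n$. Their number is a bounded stopping time, and we never replace it by a constant. Wald's identity then gives the one-dimensional CLT and its converse in a single computation. The supremum over $\mathcal F$ is a weighted sum over states, so the uniform statement follows by adding one-dimensional bounds. For Markov chains, an elementary two-sided inequality converts the criterion, term by term, into one involving $m_{1,k}$.

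Several ingredients have earlier sources.

- The identity is Wald's [12]. Dividing by conditional characteristic functions is a familiar device in martingale limit theory; see [6].
- The one-dimensional CLT and the treatment of incomplete cycles are classical [3]. Lemma 2.3 is a discrete-time form of the argument in Janson [7, Lemma 2.2].
- Converses to the one-dimensional CLT were proved by Chen [2] and by Glynn and Whitt [5]. A recent version for general ergodic chains is due to Brown, Rosenthal and Zhou [1].
- Truncating coordinates is the usual approach to the i.i.d. CLT in $\ell^1$. For that theorem see [8, Chapter 10], and for its weighted empirical form see [10].

Section 2 contains the complete proof, and Section 3 compares it with earlier arguments.

## 2 Main Results

Let $(X_j,\Phi_j)_{j\ge1}$ be a process in $S\times\{0,1\}$. Let $N_1<N_2<\cdots$ be the times $j$ at which $\Phi_j=1$, and let $\mathcal G_r$ be the $\sigma$-field generated by the process up to time $N_r$.

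**Definition 2.1.** The process is *regenerative* if each $N_r$ is a.s. finite and $(X_{N_r+j},\Phi_{N_r+j})_{j\ge1}$ is independent of $\mathcal G_r$, with a law that does not depend on $r$.

For $r\ge 1$ write
$$\tau_r=N_{r+1}-N_r,\qquad Y_r(f)=\sum_{N_r<j\le N_{r+1}}f(X_j),$$
and let $1_k$ be the indicator of the state $k$. As in [11], the standing assumptions are
$$\mu=E\tau_1<\infty,\qquad \pi(k)=\mu^{-1}EY_1(1_k)>0\quad(k\in S).$$
For $f\in L^1(\pi)$ put
$$Z_r(f)=Y_r(f)-\pi(f)\tau_r .$$
These variables are centered and identically distributed. Each $Z_r(f)$ is $\mathcal G_{r+1}$-measurable and independent of $\mathcal G_r$. With $\|\cdot\|_2$ the norm of $L^2(P)$, let
$$\omega(k)=\|Y_1(1_k)\|_2,\qquad \sigma(k)=\|Z_1(1_k)\|_2 .$$
From now on, sums over $k$ are taken over the states with $F(k)>0$.

**Theorem 2.2** (Tsai). *Let the process be regenerative with $E\tau_1^2<\infty$. The uniform CLT holds over $\mathcal F$ if and only if*
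$$E\,Y_1(F)^2<\infty \tag{1}$$
*and*
$$\sum_kF(k)\,\omega(k)<\infty. \tag{2}$$
*In that case the limit $G$ is centered, has covariance*
$$E\,G(f)G(g)=\mu^{-1}E\,Z_1(f)Z_1(g), \tag{3}$$
*and has uniformly continuous paths on $\mathcal F$ for the $L^2(\pi)$ distance.*

**Remark.** Condition (1) is redundant, since $\|Y_1(F)\|_2\le\sum_kF(k)\omega(k)$ by Minkowski's inequality. Moreover $\mu\pi(F^2)=EY_1(F^2)\le EY_1(F)^2$. So (2) also gives $F\in L^2(\pi)\subseteq L^1(\pi)$.

**Proof of Theorem 2.2.** Both sides of the equivalence imply $\pi(F)<\infty$, so we assume this. The hypothesis $E\tau_1^2<\infty$ will be used only in the last step.

Write $\|\cdot\|$ for the norm of $\ell^\infty(\mathcal F)$. If $x(f)=\sum_kf(k)x_k$ with $\sum_kF(k)|x_k|<\infty$, then choosing $f(k)=\pm F(k)$ shows that
$$\|x\|=\sum_kF(k)|x_k|. \tag{4}$$
All the processes below have paths of this form; for $S_n$, the coordinates are $x_k=S_n(1_k)$. Such $x$ form a separable subspace of $\ell^\infty(\mathcal F)$, so no measurability problems arise.

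Let $l(n)=\#\{r:N_r\le n\}$. Then $l(n)\le n$, and $l(n)/n\to1/\mu$ a.s. by the strong law of large numbers. Define
$$M_n(f)=\sum_{r=1}^{l(n)}Z_r(f)=\sum_{r=1}^n1_{\{N_r\le n\}}Z_r(f),\qquad V_n=n^{-1/2}M_n .$$

**Lemma 2.3.** *If $\pi(F)<\infty$, the sequence $\|S_n-M_n\|$ is tight. Hence $\|n^{-1/2}S_n-V_n\|\to0$ in probability.*

*Proof.* Put $H=F+\pi(F)$. The two sums differ only in the initial segment and in the cycle last begun, so
$$\|S_n-M_n\|\le\sum_{j\le N_1}H(X_j)+1_{\{l(n)\ge1\}}Y_{l(n)}(H).$$
The first term is finite and does not depend on $n$. The second exceeds $a>0$ with probability
$$\sum_{j=1}^n\sum_{r\ge1}P(N_r=j)\,P\big(\tau_1>n-j,\ Y_1(H)>a\big)\le E\big[\tau_1;\,Y_1(H)>a\big],$$
because $\sum_rP(N_r=j)\le1$. The bound does not depend on $n$ and tends to $0$ as $a\to\infty$. $\square$

**Lemma 2.4.** *Let $f\in L^1(\pi)$ and $s^2=EZ_1(f)^2\in[0,\infty]$.*

*(i) If $s<\infty$, then $EV_n(f)^2\le s^2$ and $V_n(f)$ converges in law to $N(0,s^2/\mu)$.*

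*(ii) If $s=\infty$, then the sequence $V_n(f)$ is not tight.*

*Proof.* Drop $f$ from the notation and let $\varphi(t)=Ee^{itZ_1}$. If $\varphi(t)\ne0$, the variable
$$\big(e^{itZ_r}/\varphi(t)\big)^{1_{\{N_r\le n\}}}$$
is bounded, is $\mathcal G_{r+1}$-measurable, and has conditional mean $1$ given $\mathcal G_r$. Multiplying over $r\le n$ gives Wald's identity
$$E\big[e^{itM_n}\varphi(t)^{-l(n)}\big]=1 .$$
Suppose that $n(1-\varphi(t_n))\to z\in\mathbb C$. Then $n\log\varphi(t_n)\to-z$. Hence $\varphi(t_n)^{-l(n)}\to e^{z/\mu}$ a.s., and the convergence is bounded because $l(n)\le n$. Wald's identity therefore yields
$$n(1-\varphi(t_n))\to z\quad\Longrightarrow\quad Ee^{it_nM_n}\to e^{-z/\mu}. \tag{5}$$

(i) The terms $1_{\{N_r\le n\}}Z_r$ are martingale differences, so $EM_n^2\le ns^2$. For the limit law, apply (5) with $t_n=t/\sqrt n$ and $z=s^2t^2/2$.

(ii) By Fatou's lemma,
$$|1-\varphi(t)|/t^2\ge E(1-\cos tZ_1)/t^2\to\infty\qquad(t\to0).$$
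By continuity, for all large $n$ there is thus $t_n\in(0,n^{-1/2})$ with $n|1-\varphi(t_n)|=1$. It satisfies $nt_n^2=t_n^2/|1-\varphi(t_n)|\to0$.

If $V_n$ were tight, then $t_nM_n=t_n\sqrt n\,V_n\to0$ in probability, so $Ee^{it_nM_n}\to1$. But along a subsequence, (5) applies with some $z$ of modulus $1$. Since $0<|z/\mu|\le1$, we have $e^{-z/\mu}\ne1$, a contradiction. $\square$

We now add over the states.

**Proposition 2.5.** *Under the standing assumptions, if $\pi(F)<\infty$, then the uniform CLT holds over $\mathcal F$ if and only if*
$$\sum_kF(k)\,\sigma(k)<\infty. \tag{6}$$
*The limit then has the properties listed in Theorem 2.2.*

*Proof.* By Lemma 2.3 we may replace $n^{-1/2}S_n$ by $V_n$.

*Sufficiency.* Assume (6). Let $(\xi_k)_{F(k)>0}$ be a centered Gaussian family with $E\xi_j\xi_k=\mu^{-1}EZ_1(1_j)Z_1(1_k)$. Since $\mu\ge1$, and by Lemma 2.4(i),
$$E|\xi_k|\le\sigma(k),\qquad E|V_n(1_k)|\le\sigma(k). \tag{7}$$
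In particular $\sum_kF(k)|\xi_k|<\infty$ a.s., so the series
$$G(f)=\sum_kf(k)\xi_k$$
converges uniformly on $\mathcal F$ a.s. Its partial sums are Lipschitz for the $L^2(\pi)$ distance, because $|f(k)-g(k)|\le\pi(k)^{-1/2}\|f-g\|_{L^2(\pi)}$. Hence $G$ has uniformly continuous paths. By (6), both this series and $Z_1(f)=\sum_kf(k)Z_1(1_k)$ converge in $L^2(P)$. So $G$ is centered Gaussian with covariance (3).

Let $V_n^m$ and $G^m$ be obtained by keeping only the coordinates $k\le m$. For fixed $m$, Lemma 2.4(i) and the Cramér–Wold device show that $V_n^m\to G^m$ in law. By (4) and (7), both $E\|V_n-V_n^m\|$ and $E\|G-G^m\|$ are at most $\sum_{k>m}F(k)\sigma(k)$. Therefore every bounded $1$-Lipschitz function $h$ on $\ell^\infty(\mathcal F)$ satisfies
$$\limsup_{n\to\infty}|Eh(V_n)-Eh(G)|\le2\sum_{k>m}F(k)\sigma(k).$$
Letting $m\to\infty$ shows that $V_n\to G$ in law.

*Necessity.* The uniform CLT makes $\|V_n\|$ tight. Choose $c$ so that $A_n=\{\|V_n\|\le c\}$ has probability at least $3/4$ for every $n$.

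Let $F(k)>0$. By (4), $V_n(1_k)$ is tight. By Lemma 2.4, $\sigma(k)<\infty$ and $V_n(1_k)\to N(0,\sigma(k)^2/\mu)$ in law. A standard normal variable exceeds $1/2$ in absolute value with probability greater than $1/2$. So for large $n$ the event
$$\big\{|V_n(1_k)|\ge\sigma(k)/(2\sqrt\mu)\big\}$$
has probability at least $1/2$ (trivially so if $\sigma(k)=0$). Its intersection with $A_n$ then has probability at least $1/4$. For fixed $m$ and large $n$, (4) gives
$$c\ \ge\ E\big[\|V_n\|;A_n\big]\ \ge\ \sum_{k\le m}F(k)\,E\big[|V_n(1_k)|;A_n\big]\ \ge\ \frac1{8\sqrt\mu}\sum_{k\le m}F(k)\sigma(k).$$
Since $m$ is arbitrary, (6) follows. $\square$

Finally we use $E\tau_1^2<\infty$. By the triangle inequality,
$$|\sigma(k)-\omega(k)|\le\pi(k)\|\tau_1\|_2 .$$
As $\pi(F)<\infty$, conditions (6) and (2) are equivalent, and (2) implies (1) by the Remark. This proves Theorem 2.2. $\blacksquare$

We turn to an irreducible positive recurrent Markov chain on $S$, with any initial law. Its successive visits to state $1$ serve as the times $N_r$. The standing assumptions hold, and $\pi$ is the invariant law. Write $T_k=\min\{j\ge1:X_j=k\}$ and $m_{1,k}=E_1T_k$.

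**Theorem 2.6** (Tsai). *Let the chain be irreducible and positive recurrent, and let $F\not\equiv0$. The uniform CLT holds over $\mathcal F$ if and only if $E\tau_1^2<\infty$, condition (1) holds, and*
$$\sum_kF(k)\,\pi(k)\,m_{1,k}^{1/2}<\infty. \tag{8}$$
*The equivalence remains true when (1) is omitted.*

**Remark.** The assumption $F\not\equiv0$ is tacit in [11]; for $F\equiv0$ the uniform CLT holds for every chain. The uniform CLT does not refer to state $1$, so the theorem shows that the criterion is independent of the base state.

**Proof of Theorem 2.6.** We claim that for every $k$,
$$\mu\,\pi(k)^2m_{1,k}\ \le\ \omega(k)^2\ \le\ 2\mu^2\pi(k)^2m_{1,k}\ <\ \infty. \tag{9}$$
For $k=1$ this holds because $\omega(1)=1$ and $m_{1,1}=\mu=1/\pi(1)$.

For $k\ne1$ let $p=P_1(T_k<T_1)$ and $q=P_k(T_1<T_k)$. Both are positive by irreducibility. The strong Markov property gives $P(Y_1(1_k)=j)=pq(1-q)^{j-1}$ for $j\ge1$. Hence
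$$\mu\pi(k)=\frac pq,\qquad \omega(k)^2=\frac{p(2-q)}{q^2}=(2-q)\,\frac{\mu^2\pi(k)^2}{p}.$$
Now start the chain at $1$. The $r$th excursion from $1$ begins before $T_k$ with probability $(1-p)^{r-1}$. Given this, its mean contribution to $T_k$ is $E_1(T_1\wedge T_k)$. Summing over $r$ gives
$$p\,m_{1,k}=E_1(T_1\wedge T_k)\in[1,\mu].$$
Thus $m_{1,k}/\mu\le1/p\le m_{1,k}$. Since $1\le2-q\le2$, this proves (9).

By (9), conditions (2) and (8) are equivalent. In view of Theorem 2.2 and the Remark after it, it remains only to show that the uniform CLT forces $E\tau_1^2<\infty$. Take $k$ with $F(k)>0$. Then $\sigma(k)<\infty$ by Proposition 2.5, and $\omega(k)<\infty$ by (9). So
$$\pi(k)\tau_1=Y_1(1_k)-Z_1(1_k)$$
is square integrable. $\blacksquare$

## 3 Comparison with earlier proofs

The only earlier proof of Theorems 2.2 and 2.6 known to us is the one in [11]. The table shows what replaces each of its steps.

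| Step | In [11] | Here |
|---|---|---|
| Incomplete cycles | Adapted from [3] by reference | Proved in Lemma 2.3 |
| Replacing $l(n)$ by $[n/\mu]$ | Renewal CLT and the strong law in Banach spaces | Not needed |
| One-dimensional CLT and necessity of second moments | The CLT of [3] and the converse of the i.i.d. CLT, both quoted | Both from (5) |
| Uniformity over $\mathcal F$ | Two equicontinuity lemmas and Pollard's functional limit theorem | Truncation, by (4) and (7) |
| Necessity of (2) | Integrability of the norm of a Gaussian vector | One expectation over $A_n$ |
| Necessity of (1) | A further limit argument | Minkowski's inequality |
| Equivalence of (2) and (8) | Two second-moment formulas from [3], and Cauchy–Schwarz | The termwise bound (9) |

One could also assemble a proof from general results: the regenerative CLT via Anscombe's theorem [7], a converse such as those in [2, 5], and the Banach space theory in [8]. That route carries the proofs of those results with it. The limit theorems used in Section 2 are only the real strong law, Lévy's continuity theorem with the Cramér–Wold device, and the basic properties of weak convergence and of integrals.

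The shorter argument also gives slightly more. Proposition 2.5 needs only a finite mean for the cycle length, and the following example shows that (6) cannot then be replaced by (2).

**Example 3.1.** Let the $X_j$ be i.i.d. with a law $\pi$ that charges every state. Let $(N_r)$ be an independent renewal sequence with $\mu<\infty$ and $E\tau_1^2=\infty$. Given $\tau_1$, the variable $Y_1(1_k)$ is binomial with parameters $\tau_1$ and $\pi(k)$. Hence
$$\omega(k)=\infty,\qquad \sigma(k)^2=\mu\,\pi(k)(1-\pi(k)).$$
Condition (2) fails for every $F\not\equiv0$. Since $\sup_k\pi(k)<1$, condition (6) reduces to $\sum_kF(k)\pi(k)^{1/2}<\infty$, which is the weighted Borisov–Durst criterion.
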